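# A Short Analysis of Fairness-Aware Online Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-aware online meta-learner must adapt to each arriving task and keep the adapted models fair in the long run. The main theorem of Zhao, Chen and Thuraisingham (KDD 2021) states that their algorithm FFML has $O(\log T)$ loss regret and $O(\sqrt{T\log T})$ cumulative constraint violation. We show that this theorem is false as printed, so it has no proof at its literal strength. We then give a short, self-contained proof of a corrected theorem with the same regret, the same one-step base learner and the same rates. The correction changes the meta-level update and makes explicit a feasibility hypothesis that the original argument uses. Some change to the update and some added hypothesis are both unavoidable. The proof consists of one Taylor estimate and one distance inequality. Summing that inequality with weights $t$ bounds the regret, and summing it without weights bounds the violation.

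## 1 Introduction

A classifier trained on a stream of biased data can pass the bias on to every task it is adapted to. Online meta-learning [2] learns an initialization that adapts quickly but does not constrain the adapted models. Online learning with long-term constraints [4] controls cumulative violation but has no adaptation step. Zhao, Chen and Thuraisingham [1] combined the two settings in the algorithm *follow-the-fair-meta-leader* (FFML). Their Theorem 2 claims $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation.

Their argument first establishes smoothness and convex-concavity of an augmented Lagrangian. It then derives a saddle-point inequality with second and fourth powers of the multipliers, invokes a follow-the-leader theorem, maximizes over a dual comparator, and bounds the regret from below. Our aim is a proof of the two bounds that needs none of this machinery.

**The printed statement cannot be proved, because it is false.** We prove a corrected statement, which differs from it in two substantive ways.

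1. The meta-level step uses the Lagrangian of the current task, with the multiplier rule of Yuan and Lamperski [5] and a corrected stepsize.
2. The comparator is assumed to remain fair after adaptation. Appendix B of [1] uses this inequality without assuming or proving it.

Two smaller conventions, on the domain and on the constants, are stated in Section 5. Our contributions are as follows.

- We prove both bounds from first principles, with explicit constants that do not depend on the dimension (Theorems 1 and 2). Appendices A and B contain the entire proof, and they use no cited result.
- We give two parameter choices under which the feasibility hypothesis can be dropped (Corollary 1).
- We give one-dimensional counterexamples to the printed theorem. They show that adding the hypothesis alone, or changing the meta-level update alone, does not repair it (Proposition 1).

## 2 Related Work

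**Fairness-aware online meta-learning** was introduced in [1]. The follow-up papers [13, 14] treat changing environments with a different algorithm and a different regret. We know of no earlier correction of Theorem 2 of [1].

**Meta-learning** by one gradient step is due to Finn, Abbeel and Levine [3]. Finn et al. [2, Theorem 1] showed that such a step preserves strong convexity. Their proof, which [1] adapts, bounds differences of gradients from both sides with the help of several auxiliary lemmas. Our Theorem 1 is the strong convexity part of their result, with the same constant. We prove it by comparing function values, which takes one display.

**Online convex optimization with long-term constraints** starts with Mahdavi, Jin and Yang [4]. Yuan and Lamperski [5, Theorem 2] obtained the rates $O(\log T)$ and $O(\sqrt{T\log T})$ for fixed constraints by maximizing exactly over the multipliers. The update we analyze is theirs, applied to the adapted functions.

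Adaptation makes the constraints vary with time. In that setting, Guo et al. [6] reach the same rates by solving a convex program in each round. Sinha and Vaze [7] reach them with a potential function of the accumulated violation and an adaptive regret bound for surrogate losses. Logarithmic violation is possible with heavier geometric tools and dimension-dependent constants; see Sarkar and Chakrabartty [9] and the work of Sarkar and Sinha discussed there.

The closest analysis to ours is that of CLASP, by Ferreira, Xavier and Soares [8]. They bound the sum of squared violations by the sum of the stepsizes, as we do. Their algorithm projects onto the current constraint set, an operation that [1] is designed to avoid. Their proof uses three lemmas for the violation and a separate argument for the regret. We project only onto a ball and obtain both bounds from one inequality.

Two classical ideas also enter. A step against a violated constraint reduces the squared distance to every feasible point, as in Polyak [11]; see [12] for an online use. The telescoping sum for the regret is that of Hazan, Agarwal and Kale [10].

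## 3 Preliminaries

### 3.1 Notations

We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The coordinatewise positive part is $[\cdot]_+$. The set $\mathcal B\subset\mathbb R^d$ is the ball of radius $R$ about the origin, and $\Pi_{\mathcal B}$ is the projection onto it.

### 3.2 Fairness-Aware Constraints

Fairness is described by functions $g_1,\dots,g_m$. The set of fair parameters is
$$\Theta=\{\theta: g_i(\theta)\le 0\ \text{for all } i\in[m]\}.$$

### 3.3 Settings and Problem Formulation

In round $t$ the learner chooses $\theta_t\in\mathcal B$ and task-level multipliers $\nu_t\in\mathbb R^m_+$. The loss $f_t$ is then revealed, possibly by an adaptive adversary. The base learner of [1] takes one gradient step on the task Lagrangian:
$$
\mathcal Alg_t(\theta)=\theta-\eta_1\nabla\ell_t(\theta),\qquad \ell_t=f_t+\sum_{i=1}^m\nu_{t,i}\,g_i .
\tag{1}
$$
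FFML takes $\nu_t$ to be the current meta-level multiplier $\lambda_t$. Our analysis allows this choice and any other, such as a constant.

Define the adapted functions $\tilde f_t=f_t\circ\mathcal Alg_t$ and $\tilde g_{t,i}=g_i\circ\mathcal Alg_t$, and let $\theta^*$ minimize $\sum_t\tilde f_t$ over $\Theta$. The *regret* and the *violation* of constraint $i$ are
$$
\sum_{t=1}^T\big(\tilde f_t(\theta_t)-\tilde f_t(\theta^*)\big)
\qquad\text{and}\qquad
\sum_{t=1}^T\tilde g_{t,i}(\theta_t).
$$

## 4 Methodology

Both the original and the corrected method use the augmented Lagrangian
$$
\mathcal L_t(\theta,\lambda)=\tilde f_t(\theta)+\sum_{i=1}^m\Big(\lambda_i\,\tilde g_{t,i}(\theta)-\frac{\delta\eta_2}{2}\lambda_i^2\Big).
\tag{2}
$$

### 4.1 Follow the Fair Meta Leader (FFML)

FFML aims at the constrained leader
$$
\theta_{t+1}=\arg\min_{\theta\in\mathcal B}\ \sum_{k\le t}\tilde f_k(\theta)
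\quad\text{subject to}\quad \sum_{k\le t}\tilde g_{k,i}(\theta)\le0,\quad i\in[m].
\tag{3}
$$
Let $\bar{\mathcal L}_t$ be (2) with the adapted functions averaged over tasks $1,\dots,t$, each task being adapted with the current multiplier. FFML approaches (3) by one or more steps
$$
(\theta,\lambda)\leftarrow\Big(\Pi_{\mathcal B}\big(\theta-\eta_2\nabla_\theta\bar{\mathcal L}_t\big),\ \big[\lambda+\eta_2\nabla_\lambda\bar{\mathcal L}_t\big]_+\Big).
\tag{4}
$$
Theorem 2 of [1] concerns (4) with $\eta_2=\mu_f/(t+1)$, where $\mu_f$ is the strong convexity modulus of the losses. Section 6 shows that neither (4) nor the exact leader (3) satisfies the claimed bounds.

### 4.2 A Corrected Algorithm

We drop the average over past tasks and maximize (2) over $\lambda\ge 0$ before the primal step.

> **Algorithm 1.** Given $\sigma,\delta>0$, start from any $\theta_1\in\mathcal B$ and $\lambda_1\in\mathbb R_+^m$. For $t=1,\dots,T$:
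>
> 1. Choose $\nu_t$, receive task $t$, and deploy $\mathcal Alg_t(\theta_t)$.
> 2. With $\eta_2=1/(\sigma t)$, set
> $$
> \lambda_{t+1,i}=\frac{[\tilde g_{t,i}(\theta_t)]_+}{\delta\eta_2},\qquad
> \theta_{t+1}=\Pi_{\mathcal B}\big(\theta_t-\eta_2\nabla_\theta\mathcal L_t(\theta_t,\lambda_{t+1})\big).
> \tag{5}
> $$

As in FFML, the only projection is onto $\mathcal B$. No task buffer is needed.

## 5 Analysis

We use the three assumptions of [1]. That paper states them on $\mathcal B$ but also applies them at adapted points. We therefore state Assumptions 2 and 3 on a convex set that contains $\mathcal B$ and every $\mathcal Alg_t(\mathcal B)$.

**Assumption 1 (Convex domain).** $\Theta$ is non-empty, closed, convex and contained in $\mathcal B$.

**Assumption 2 (Smoothness).** Each $f_t$ and $g_i$ is twice differentiable, with gradient of norm at most $G$. The gradients of $f_t$ and $g_i$ are Lipschitz with constants $\beta_f$ and $\beta_g$. Their Hessians are Lipschitz with constants $\rho_f$ and $\rho_g$.

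**Assumption 3 (Strong convexity).** For some $\mu>0$, each $h\in\{f_t,g_i\}$ satisfies
$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

Put $\beta_t=\beta_f+\|\nu_t\|_1\beta_g$ and $\rho_t=\rho_f+\|\nu_t\|_1\rho_g$. In each round we require
$$
0<\eta_1\le\min\Big\{\frac{\mu}{8G\rho_t},\ \frac1{2\beta_t}\Big\}.
\tag{6}
$$
This is the stepsize condition of [1, Theorem 1] with the common constants $\mu=\min\{\mu_f,\mu_g\}$ and $G=\max\{L_f,L_g\}$ used for both losses and constraints. Using common constants narrows the range of $\eta_1$ by at most a factor independent of $T$ and $\nu_t$. The stepsize may vary with $t$, and it can be constant when the $\nu_t$ are bounded.

**Theorem 1.** *Suppose Assumptions 2 and 3 and condition (6) hold. Then every $\tilde f_t$ and $\tilde g_{t,i}$ is $\mu/8$-strongly convex on $\mathcal B$, with gradient of norm at most $G$.*

The next theorem is the corrected form of Theorem 2 of [1].

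**Theorem 2.** *Suppose Assumptions 1–3 and condition (6) hold. Run Algorithm 1 with $\sigma=\mu/8$ and $\delta\ge2mG^2$. Let $u\in\mathcal B$ satisfy*
$$
g_i(\mathcal Alg_t(u))\le0\qquad\text{for all } t\in[T],\ i\in[m].
\tag{7}
$$
*Then, with $C=2R+2G/\sigma$,*
$$
\sum_{t=1}^T\Big\{f_t(\mathcal Alg_t(\theta_t))-f_t(\mathcal Alg_t(u))\Big\}\le\frac{G^2}{\sigma}(1+\ln T),
$$
$$
\sum_{t=1}^T\big[g_i(\mathcal Alg_t(\theta_t))\big]_+\le C\sqrt{\delta\,T(1+\ln T)},\qquad i\in[m].
$$
*In particular, if $\theta^*$ satisfies (7), the regret is $O(\log T)$ and each violation is $O(\sqrt{T\log T})$.*

Suitable task-level parameters make hypothesis (7) unnecessary.

**Corollary 1.** *Suppose Assumptions 1–3 and condition (6) hold, and choose $\sigma,\delta$ as in Theorem 2. The regret against $\theta^*$ is $O(\log T)$ and each violation is $O(\sqrt{T\log T})$ in either of the following cases.*

*(i) $\eta_1(1+\|\nu_t\|_1)\le T^{-1/2}$ in every round, and Algorithm 1 is run with $g_i-G^2/\sqrt T$ in place of $g_i$.*

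*(ii) $m=1$, $\min_\Theta g_1=-\tau<0$, and $\nu_t$ is a constant $\nu\ge G/\sqrt{2\mu\tau}$.*

Case (ii) allows a constant $\eta_1$ independent of $T$. By strong convexity, $\tau>0$ whenever $\Theta$ has non-empty interior, which [1, Section 3.3] assumes.

**Regret Discussion.** Theorem 2 bounds the positive parts of the violations, so fair rounds cannot cancel unfair ones. Algorithm 1 does not need to know $T$. The proof uses no dual comparator, no bound on the multipliers, no smoothness of the adapted functions and no follow-the-leader theorem. A remark after the proof also removes the logarithm from the violation bound. Theorems 1 and 2 are proved in Appendices A and B, and Corollary 1 in Appendix C.

## 6 Counterexamples

**Proposition 1.** *There are instances with $d=m=1$ and arbitrarily large $T$, satisfying Assumptions 1–3 and condition (6) with constants independent of $T$, that show each of the following.*

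*(a) Fix $c>0$, $N\ge1$, $\delta>0$ and $\eta_1\in(0,\frac12]$. FFML with $N$ steps (4) per round and $\eta_2=c/(t+1)$ can have regret $\Omega(T)$, although $\theta^*$ satisfies (7). This includes parameters that meet every condition of Theorem 2 of [1].*

*(b) The exact leader (3) can have violation $\Omega(T)$, although $\theta^*$ satisfies (7).*

*(c) Fix $\eta_1\in(0,\frac12]$ and drop (7). Every rule that chooses $\theta_t$ and $\nu_t$, subject to (6), before seeing task $t$ can be forced to have violation at least $3T/2$.*

Part (a) refutes the printed theorem and shows that rescaling $\eta_2$ does not help. Part (b) shows that solving the outer problem exactly does not help either. Part (c) shows that Assumptions 1–3 are insufficient for every meta-level update when $\eta_1$ is an arbitrary admissible constant. The proof is in Appendix C and is not used for Theorems 1 and 2.

## 7 Conclusion and Future Work

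The bounds claimed for FFML fail for FFML itself. They hold for a simpler meta-level update whenever the comparator stays fair after adaptation, and both follow from one distance inequality. A natural next question is how far (7) can be weakened when there are several constraints and the task-level stepsize is constant.

## A Proof of Theorem 1

Let $h$ be $f_t$ or some $g_i$, and write $A=\mathcal Alg_t$. By (6), the Jacobian $J=I-\eta_1\nabla^2\ell_t$ of $A$ satisfies $\frac12I\preceq J\preceq I$ and is $\frac{\mu}{8G}$-Lipschitz. In particular, $\nabla(h\circ A)(x)=J(x)\nabla h(A(x))$ has norm at most $G$.

Take $x,y\in\mathcal B$, and put $r=\|y-x\|$ and $\Delta=A(y)-A(x)$. Since $\Delta=\int_0^1J(x+s(y-x))\,(y-x)\,ds$, the two properties of $J$ give $\|\Delta\|\ge r/2$ and $\|\Delta-J(x)(y-x)\|\le\frac{\mu}{16G}r^2$. By strong convexity of $h$,
$$
\begin{aligned}
h(A(y))-h(A(x))&\ge\langle\nabla h(A(x)),\Delta\rangle+\frac\mu2\|\Delta\|^2\\
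&\ge\langle\nabla(h\circ A)(x),\,y-x\rangle-\frac{\mu}{16}r^2+\frac\mu8r^2 .
\end{aligned}
$$
Thus $h\circ A$ is $\mu/8$-strongly convex. ∎

## B Proof of Theorem 2

Write
$$
d_t=\|\theta_t-u\|,\qquad v_{t,i}=[\tilde g_{t,i}(\theta_t)]_+,\qquad p_t=\nabla\tilde f_t(\theta_t),\qquad q_t=\sum_i v_{t,i}\nabla\tilde g_{t,i}(\theta_t).
$$
Then (5) reads $\theta_{t+1}=\Pi_{\mathcal B}\big(\theta_t-\frac{p_t}{\sigma t}-\frac{q_t}{\delta}\big)$.

Theorem 1 gives $\|p_t\|\le G$ and $\|q_t\|^2\le mG^2\|v_t\|^2\le\frac\delta2\|v_t\|^2$. Convexity of the $\tilde g_{t,i}$ and (7) give
$$
\langle q_t,\theta_t-u\rangle\ge\sum_i v_{t,i}\big(\tilde g_{t,i}(\theta_t)-\tilde g_{t,i}(u)\big)\ge\|v_t\|^2 .
$$
Projection onto $\mathcal B$ does not increase the distance to $u$. Expanding the square and using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we get
$$
d_{t+1}^2\le d_t^2-\frac{2}{\sigma t}\langle p_t,\theta_t-u\rangle-\frac2\delta\|v_t\|^2+\frac{2G^2}{\sigma^2t^2}+\frac1\delta\|v_t\|^2,
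$$
that is,
$$
\frac{\|v_t\|^2}{\delta}+\frac{2}{\sigma t}\langle p_t,\theta_t-u\rangle\ \le\ d_t^2-d_{t+1}^2+\frac{2G^2}{\sigma^2t^2}.
\tag{8}
$$

*Regret.* Drop the first term of (8) and multiply by $\sigma t/2$. Since $\tilde f_t$ is $\sigma$-strongly convex,
$$
\tilde f_t(\theta_t)-\tilde f_t(u)\le\langle p_t,\theta_t-u\rangle-\frac\sigma2d_t^2\le\frac\sigma2\big((t-1)d_t^2-t\,d_{t+1}^2\big)+\frac{G^2}{\sigma t}.
$$
The sum over $t$ telescopes and is at most $\frac{G^2}{\sigma}(1+\ln T)$.

*Violation.* Sum (8) as it stands, using $\langle p_t,\theta_t-u\rangle\ge-2GR$ and $d_1\le 2R$:
$$
\frac1\delta\sum_{t=1}^T\|v_t\|^2\le4R^2+\Big(\frac{4GR}{\sigma}+\frac{2G^2}{\sigma^2}\Big)\sum_{t=1}^T\frac1t\le C^2(1+\ln T).
$$
By Cauchy–Schwarz, $\sum_t v_{t,i}\le C\sqrt{\delta T(1+\ln T)}$. ∎

**Remark.** On a block $2^j\le t<2^{j+1}$ we have $\sum 1/t\le1$, so the same computation bounds the violation in that block by $C\sqrt{\delta 2^j}$. Adding the blocks gives $\sum_t v_{t,i}\le4C\sqrt{\delta T}$.

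## C Additional Proofs

### C.1 Proof of Corollary 1

(i) For $u\in\Theta$ we have $\|\mathcal Alg_t(u)-u\|\le\eta_1G(1+\|\nu_t\|_1)\le G/\sqrt T$. Hence $g_i(\mathcal Alg_t(u))\le G^2/\sqrt T$, and $\theta^*$ satisfies (7) for the shifted constraints. The shift changes no derivative, so Appendices A and B apply with the same ball and the same base learner. Undoing the shift adds at most $G^2\sqrt T$ to the violation.

(ii) Write $g=g_1$ and fix $u\in\Theta$. All gradients below are taken at $u$. Strong convexity gives $-\tau\ge g(u)-\|\nabla g\|^2/(2\mu)$. Put $w=\nabla f_t+\nu\nabla g$. Condition (6) gives $\eta_1\nu\mu\le\eta_1\nu\beta_g\le1$, so smoothness of $g$ yields
$$
\begin{aligned}
g(u-\eta_1w)&\le g(u)-\eta_1\langle\nabla g,w\rangle+\frac{\eta_1}{2\nu}\|w\|^2\\
&=g(u)+\frac{\eta_1}{2\nu}\big(\|\nabla f_t\|^2-\nu^2\|\nabla g\|^2\big)\\
&\le(1-\eta_1\nu\mu)\,g(u)+\frac{\eta_1}{2\nu}\big(G^2-2\nu^2\mu\tau\big)\le0 .
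\end{aligned}
$$
Every $u\in\Theta$ therefore satisfies (7), and Theorem 2 applies. ∎

### C.2 Proof of Proposition 1

All three parts use
$$
g(\theta)=\tfrac12(\theta^2-1),\qquad f_t(\theta)=\tfrac12(\theta-a_t)^2,\qquad\Theta=[-1,1],\qquad\mathcal B=[-2,2].
$$
Here $\mu=\beta_f=\beta_g=1$ and $\rho_f=\rho_g=0$, so (6) reads $\eta_1(1+\nu_t)\le\frac12$. The base learner is
$$
\mathcal Alg_t(\theta)=(1-\eta_1-\eta_1\nu_t)\theta+\eta_1a_t .
$$
When the multiplier is zero, $\tilde f_t(\theta)=\frac\kappa2(\theta-a_t)^2$ with $\kappa=(1-\eta_1)^2$. Put $s_t=a_1+\dots+a_t$ and $\bar a_t=s_t/t$. In (a) and (b) the starting point is $(\theta_1,\lambda_1)=(0,0)$.

**(a)** Let $T=2n$ with $n\ge c$. Take $a_t=0$ for $t\le n$ and $a_t=\frac12$ for $t>n$. Nothing moves in the first $n$ rounds.

Afterwards, while $\lambda=0$, each step (4) moves $\theta$ a fraction $\kappa\eta_2\le1$ of the way to $\bar a_t$. Since $\bar a_t$ is nondecreasing, $0\le\theta\le\bar a_t\le\frac12$. All adapted points then lie in $[0,\frac12]$, so $\nabla_\lambda\bar{\mathcal L}_t\le-\frac38$. Differentiating through the multiplier in the base learner would add at most $\eta_1/4\le\frac18$. Under either convention, $\lambda$ stays $0$.

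The comparator is $\theta^*=\frac14$. It satisfies (7) and has total loss $\frac\kappa2\cdot\frac n8$. The learner's total loss is $\frac\kappa2S$, where $S=\sum_{t>n}(\frac12-\theta_t)^2$. For $t>n$, put $e_t=\bar a_t-\theta_t\ge0$. Then
$$
0\le\theta_{t+1}-\theta_t\le\frac{Nc}{n}\,e_t,\qquad \frac12-\theta_t=\frac n{2t}+e_t .
$$
If $\theta_T\le\frac18$, then $S\ge\frac{9n}{64}=\frac n8+\frac n{64}$. Otherwise $\sum_{t>n}e_t\ge\frac{n}{8Nc}$, and
$$
S\ge\sum_{t=n+1}^{2n}\frac{n^2}{4t^2}+\frac12\sum_{t>n}e_t\ge\frac n8-O(1)+\frac n{16Nc}.
$$
In both cases the regret is $\Omega(T)$.

Theorem 2 of [1] prescribes $c=\mu_f=1$ and
$$
\delta\ge\max\{4m(G^4\eta_1^2m^2+\delta^2\eta_2^2),\ 4G^2\eta_1^2H^2(m+1)^2\},\qquad H=\max\{\beta_f,\beta_g\}.
$$
Here $G=\frac52$, $H=m=1$ and $\eta_2\le\frac12$. For $\eta_1=\frac1{25}$ and $\delta=\frac12$, the two entries of the maximum are at most $\frac12$ and $\frac4{25}$, so the condition holds.

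**(b)** Let $\eta_1=\frac12$ and $n\ge4$. Define the tasks in three phases.

- For $t\le n$, let $a_t=0$.
- For $n<t\le400n$, let $a_t=2$ if $s_{t-1}+2\le\sqrt{nt}$, and $a_t=-2$ otherwise.
- Then let $a_t=-2$ until $s_t=0$. This last round is $T$, and $T\le410n$.

Throughout, $0\le s_t\le\sqrt{nt}$. Moreover,
$$
s_t>\sqrt{nt}-4\qquad\text{for } 2n\le t\le400n.
\tag{9}
$$
Indeed, in the second phase every downward step establishes this inequality, and every upward step preserves it. A downward step occurs by round $2n$, since otherwise $s_{2n}=2n>\sqrt2\,n$.

With multiplier zero, $8\tilde g_k(\theta)=(\theta+a_k)^2-4$. For $t\ge n$ this gives
$$8\sum_{k\le t}\tilde g_k(\bar a_t)=\frac{3s_t^2}{t}-4n<0,$$
and for $t<n$ the left side equals $-4t$. So the unconstrained leader $\bar a_t$ is strictly feasible in (3). Its multiplier is zero, and $\theta_{t+1}=\bar a_t$. The comparator is $\theta^*=\bar a_T=0$, and it satisfies (7) because $\mathcal Alg_t(0)=a_t/2\in\Theta$.

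The learner's violation satisfies
$$
8\sum_{t=1}^T\tilde g_t(\theta_t)=\sum_{t=1}^T\theta_t^2+2\sum_{t=1}^T\theta_ta_t-4n .
$$
By (9), $\sum_t\theta_t^2\ge n\ln200-O(1)\ge5n-O(1)$. For $t\ge2$,
$$
2\theta_ta_t=\frac{s_t^2-s_{t-1}^2-a_t^2}{t-1}\ge\frac{s_t^2}{t}-\frac{s_{t-1}^2}{t-1}-\frac4{t-1},
$$
so $2\sum_t\theta_ta_t\ge-4(1+\ln T)$. The violation is therefore at least $n/8-O(\log n)=\Omega(T)$.

**(c)** After $\theta_t$ and $\nu_t$ are chosen, put $z=(1-\eta_1-\eta_1\nu_t)\theta_t$. Take $a_t=2/\eta_1$ if $z\ge0$, and $a_t=-2/\eta_1$ otherwise. Then $|\mathcal Alg_t(\theta_t)|=|z|+2\ge2$, so $g(\mathcal Alg_t(\theta_t))\ge\frac32$ in every round. By (6), all adapted points lie in $[-4,4]$, where Assumptions 2 and 3 hold with constants independent of $T$. ∎
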